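\documentclass[10pt]{article}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{An Exact Variational Principle for Depth from Focus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Depth from focus} methods rest on the premise that the true depth map is the one of highest contrast. For the modified Laplacian and for the squared gradient, this premise already fails on tilted planes, with or without total variation regularization. We show that it becomes a theorem once the squared gradient is corrected by an explicit term involving the slope of the candidate depth map. In geometric optics, for every rotationally symmetric aperture, every $H^1$ texture and every Lipschitz surface that does not occlude itself, the global maximizers of the corrected contrast are exactly the depth maps that are correct wherever there is texture. The correction is the only one of its kind, the maximization has an exact convex reformulation, and the reconstruction is Lipschitz stable up to a logarithm under perturbations of the light field. As a consequence, textureless regions are the only ambiguity in the focal stack of such a scene.
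\end{abstract}


\section{Introduction}
A \textit{depth from focus} (DFF) method receives a stack of images $I(x,z)$, where $x$ is the pixel and $z$ the focal setting, and returns the depth map along which the stack is sharpest. It only needs local filters and never estimates the texture of the scene. \textit{Depth from defocus}, in contrast, fits a model of the blur to the images. The true scene then minimizes the misfit by construction, but the misfit is nonlocal, nonconvex, and contains the texture as a second unknown. Whether a local contrast can offer the same guarantee is not obvious. Blur lowers the total contrast of a plane that faces the camera, but it also moves contrast between pixels, and a wrong depth map can collect the contrast of one feature several times.

Many contrast measures are in use, among them the squared gradient \cite{Krotkov88} and the modified Laplacian \cite{Nayar94} (cf.\ \cite{Pertuz13} for a comparison). Subbarao, Choi and Nikzad \cite{Subbarao93} justified several of them for scenes of constant depth, with the contrast summed over the image. Subbarao and Choi \cite{Subbarao95} suggested measuring the contrast along a curved surface through the stack. Moeller, Benning, Sch\"onlieb and Cremers \cite{Moeller15} cast DFF as the minimization of the negative contrast plus the total variation (TV) of the depth map, and observed that the data term dominates in textured areas while the TV fills in the rest. Their energy was later treated by convex relaxation in \cite{Moellenhoff16}. These works do not relate the minimizer to the true depth of a curved scene. More recently, recoverability conditions for statistically textured planar patches were derived in \cite{Ranganathan26}, and the full defocus misfit was minimized by an alternating scheme in \cite{Jackson26}.

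A related question is whether the data determine the depth at all. Baker, Sim and Kanade \cite{Baker03} showed that the light field of a Lambertian scene is ambiguous only if the scene has regions of constant intensity. A focal stack, however, contains just a three-dimensional part of the four-dimensional spectrum of the light field \cite{Ng05, Levin10}. For defocused images, Favaro, Mennucci and Soatto \cite{Favaro03} analyzed observability with controlled and with unknown radiance, and raised the question of which radiances distinguish any two surfaces. We are not aware of an earlier local focus functional whose global optimum is proved to be the true depth for general textures and curved surfaces.

Our main contribution is such a functional. For a uniformly transmitting circular aperture, and with depth measured in units of blur radius, it reads
\begin{align}
\label{eq:intro}
D(h) = \int_{\R^2} \left( -|\nabla I(x,h(x))|^2 + \frac{\big(\nabla I(x,h(x))\cdot \nabla h(x)\big)^2}{2+2\sqrt{1-|\nabla h(x)|^2}} \right) dx ,
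\end{align}
where $h$ is the candidate depth map and $\nabla I$ is the gradient of a single image. We prove that the global minimizers of $D$ are precisely the depth maps that agree with the truth on the textured part of the scene (Theorem \ref{thm:main}). The proof rests on an identity which shows that $D$ is a relaxed depth from defocus misfit from which the texture has been eliminated exactly (Theorem \ref{thm:identity}). We then show that $D$, with or without TV, can be minimized globally by a convex program (Section \ref{sec:minimization}), and derive uniqueness and stability results for the DFF problem (Section \ref{sec:results}). All proofs are given in the appendix.


\section{An Exact Variational Approach}
\label{sec:model}
\subsection{Image Formation}
We use the ray model of a thin lens (cf.\ \cite{Asada98, Schechner00}), with changes of magnification compensated and with diffraction and vignetting neglected. Let the aperture have radius $a$. A point with lateral position $Y\in\R^2$ at distance $\zeta$ from the lens is given the coordinates $x=Y/\zeta$ and $z=a/\zeta$, and we refer to $z$, up to an additive constant, as its depth. In these coordinates the ray that joins $(x,z)$ to the aperture point $au$, $|u|\le 1$, is the line $t\mapsto (x+(t-z)u,\,t)$. The transmission of the aperture is a rotation invariant probability measure $\mu\neq\delta_0$ on the closed unit disc.

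We fix $Z>0$ and $0<\rho<1$, and define the admissible depth maps by
$$ \cA = \{h:\R^2\to[0,Z] \;:\; |h(x)-h(y)|\le\rho|x-y| \text{ for all } x,y\}. $$
The slope bound rules out self-occlusion: the slope is less than one exactly if the tangent plane of the surface misses the aperture. For an aperture of $25$\,mm diameter and a surface point on the optical axis at a distance of $1$\,m, this permits tilts of up to about $89^\circ$.

A \textit{scene} is a pair $(f,d)\in H^1(\R^2)\times\cA$. Here $d$ is the true depth, and the texture $f(y)$ is the radiance of the Lambertian surface point $(y,d(y))$ minus a constant background value. For $h\in\cA$ and $|u|\le1$, the map
$$ T^h_u(x) = x-h(x)u $$
is a bi-Lipschitz bijection of $\R^2$ with Jacobian $1-u\cdot\nabla h\ge 1-\rho$. The ray through $(x,z)$ with direction $u$ meets the surface above the unique $y$ with $T^d_u(y)=x-zu$. The light field $L$ and the focal stack $I$ are therefore
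\begin{align}
\label{eq:model}
L(\cdot,u) = f\circ (T^d_u)^{-1}, \qquad I(x,z) = \int L(x-zu,u)\,d\mu(u).
\end{align}
For constant $d$ this is the familiar convolution with a scaled copy of the aperture. In general, \eqref{eq:model} involves no approximation of the surface by planar patches.

The symbol $\nabla$ always acts on $x$ alone. We denote the image gradient and its trace along a depth map $h\in\cA$ by
\begin{align}
\label{eq:trace}
v(x,z) = \int \nabla L(x-zu,u)\,d\mu(u), \qquad v_h(x) = v(x,h(x)) = \int \nabla L(T^h_u x,u)\,d\mu(u).
\end{align}
Here we fix a Borel representative of $\nabla L$ and set $v=0$ where the integral does not converge absolutely. Since the $T^h_u$ are uniformly bi-Lipschitz, $v_h$ is bounded in $L^2$ uniformly in $h$. For the same reason, $v_h$ is the $L^2$ limit of the traces obtained after mollifying the images in $x$. Thus $v_h$ depends only on the data $I$.

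\subsection{Proposed Energy}
For a slope $p\in\R^2$ with $|p|\le\rho$ let
$$ \kappa(p) = \int\frac{u_1^2}{1-|p|^2u_1^2}\,d\mu(u), \qquad \psi(p) = |p|^2+\frac1{\kappa(p)}, \qquad M(p) = \Id+\kappa(p)\,pp^T. $$
We define the contrast of an image gradient $v$ on a surface of slope $p$, and the corresponding data term, as
\begin{align}
\label{eq:dataTerm}
c(v,p) = v\cdot M(p)^{-1}v = |v|^2-\frac{(v\cdot p)^2}{\psi(p)}, \qquad D(h) = -\int_{\R^2} c(v_h,\nabla h)\,dx .
\end{align}
If $\mu$ is uniform on the disc, then $u_1$ follows the semicircle law, $\kappa(p)=(1+\sqrt{1-|p|^2})^{-2}$, and \eqref{eq:dataTerm} becomes \eqref{eq:intro}.

\begin{thm}
\label{thm:main}
For every scene $(f,d)$, the set of global minimizers of $D$ over $\cA$ is
$$ \cS = \{h\in\cA \;:\; h=d \text{ almost everywhere on } \{\nabla f\neq0\}\}. $$
In particular, if $f$ is not constant on any nonempty open set, the true depth is the unique minimizer.
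\end{thm}

Like the energy in \cite{Moeller15}, $D$ is the sum of a negative pixelwise contrast and a term that penalizes variations of the depth. The second term, however, is not a prior. It is determined by the optics, has no weight to be tuned, and causes no bias. For color images one sums $D$ over the channels, and the minimizers are then correct wherever at least one channel is textured.

\subsection{Contrast Measure}
Let us explain where \eqref{eq:dataTerm} comes from. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\R^2;\R^2)$, and $\cH=L^2(\mu;L^2)$ for the space of square integrable vector fields on the set of rays. Let $P$ be the orthogonal projection of $L^2$ onto the closure of $\{\nabla g: g\in H^1\}$, and let $P^\perp=\Id-P$. For $h\in\cA$, the push-forward $\Pi^h_u$ along $T^h_u$ and the operator $S_h:L^2\to\cH$ are given by
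$$ (\Pi^h_u q)(T^h_u x) = \frac{q(x)}{1-u\cdot\nabla h(x)}, \qquad (S_hq)(\cdot,u) = P\,\Pi^h_u q . $$

\begin{thm}
\label{thm:identity}
For every $h\in\cA$ and $q\in L^2$,
\begin{align}
\label{eq:isometry}
\|S_hq\|_\cH^2 = \|Pq\|^2+\int_{\R^2}\kappa(\nabla h)\,(q\cdot\nabla h)^2\,dx .
\end{align}
Moreover, for every scene $(f,d)$ we have $v_h=S_h^*S_d\nabla f$ and
\begin{align}
\label{eq:gap}
D(h)-D(d) = \min_{q\in L^2}\ \|P^\perp q\|^2+\|S_hq-S_d\nabla f\|_\cH^2 ,
\end{align}
where the minimum is attained at $q=M(\nabla h)^{-1}v_h$.
\end{thm}

The field $S_d\nabla f$ is the part of $\nabla L$ that the focal stack records. For $q=\nabla g$, the expression in \eqref{eq:gap} is thus a least squares misfit between the recorded stack and the stack predicted by the scene $(g,h)$. The term $\|P^\perp q\|^2$ replaces the constraint that $q$ be a gradient by a penalty. Both terms are nonlocal, but by \eqref{eq:isometry} their nonlocal parts cancel on every admissible surface, so that $q$ can be eliminated pixel by pixel. For patches of constant depth, the texture was previously eliminated from the defocus misfit by Favaro and Soatto \cite{Favaro05}, using orthogonal projectors.

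The next result shows that a correction is needed and that there is no freedom in choosing it. We call a scene \textit{locally planar} if $f\in C_c^\infty$ and $d(x)=Z/2+p\cdot x$ near the origin, with $|p|<\rho$. We call $d$ \textit{stationary} for an integral functional if the first variation at $d$ vanishes for all smooth perturbations supported in some neighborhood of the origin.

\begin{prop}
\label{prop:necessity}
(a) There is a locally planar scene for which, whatever the value of $\alpha\ge0$, the true depth is not stationary for the continuous form of the energy in \cite{Moeller15},
$$ h\mapsto -\int \big(|\partial_{11}I|+|\partial_{22}I|\big)(x,h(x))\,dx+\alpha\int|\nabla h|\,dx . $$
The same holds with $|\nabla I|^2$ in place of the modified Laplacian.

(b) Let $N$ be a $C^2$ map from $\{|p|<\rho\}$ to the symmetric $2\times2$ matrices with $N(0)=\Id$. If the true depth of every locally planar scene is stationary for $h\mapsto\int v_h\cdot N(\nabla h)v_h\,dx$, then $N=M^{-1}$.
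\end{prop}


\section{Global Minimization}
\label{sec:minimization}
To fill in textureless regions we follow \cite{Moeller15} and add the TV over a bounded open image domain $\Omega$:
$$ E(h) = D(h)+\alpha R(h), \qquad R(h)=\int_\Omega|\nabla h|\,dx, \qquad \alpha\ge0 . $$
Theorem \ref{thm:main} concerns global minimizers, and $E$ is not convex. It turns out, however, that its integrand
$$ \ell(x,z,p) = -c(v(x,z),p)+\alpha 1_\Omega(x)|p| $$
is convex in the slope $p$ for every aperture. We can therefore use the lifting of Alberti, Bouchitt\'e and Dal Maso \cite{Alberti03} and of Pock, Cremers, Bischof and Chambolle \cite{Pock10}.

Let $\cC$ be the convex set of measurable $w:\R^2\times\R\to[0,1]$ that equal $1$ for $z<0$, equal $0$ for $z>Z$, and satisfy
$$ \partial_z w+b\cdot\nabla w\le0 \qquad\text{for all } b\in\R^2 \text{ with } |b|\le1/\rho $$
in the sense of distributions. For $w\in\cC$, the distribution $\nu_w=-\partial_zw$ is a nonnegative Radon measure, and $\nabla w=p_w\nu_w$ with a density satisfying $|p_w|\le\rho$. We set
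$$ \cE(w) = \int \ell(x,z,p_w(x,z))\,d\nu_w(x,z) . $$

\begin{thm}
\label{thm:convex}
Let $v$ be any Borel vector field with $\sup_{h\in\cA}\|v_h\|<\infty$. Then $\cE$ is convex on $\cC$. For $w\in\cC$ and $0<t<1$, the set $\{w>t\}$ is, up to a null set, the subgraph of some $h_t\in\cA$, and
\begin{align}
\label{eq:coarea}
\cE(w) = \int_0^1E(h_t)\,dt .
\end{align}
Consequently, $w$ minimizes $\cE$ over $\cC$ if and only if $h_t$ minimizes $E$ over $\cA$ for almost every $t$.
\end{thm}

For exact data and $\alpha=0$, Theorems \ref{thm:main} and \ref{thm:convex} together show that solving one convex program and thresholding its solution yields the true depth on the entire textured part of the scene. No initial guess is needed.


\section{Reconstruction Results}
\label{sec:results}
\subsection{Exact Data}
Since $D$ is computed from the stack alone, Theorem \ref{thm:main} identifies all ambiguities of the DFF problem in our model.

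\begin{cor}
\label{cor:unique}
Let $\mathcal Z\subset\R$ be a bounded infinite set of focal settings. Two scenes $(f,d)$ and $(g,h)$ produce the same images for all $z\in\mathcal Z$ if and only if $f=g$ and $h=d$ almost everywhere on $\{\nabla f\neq0\}$.
\end{cor}

Thus the criterion found in \cite{Baker03} for the full light field remains valid for the focal stack. Regarding the question in \cite{Favaro03}, every $H^1$ texture that is nowhere locally constant distinguishes any two admissible surfaces, even if the texture is unknown. This includes textures with harmonic patches, such as linear ramps, whose interior is not changed by a small symmetric blur.

Real scenes have discontinuities, and cameras have a finite field of view. On every unoccluded part of such a scene, the principle remains exact for given boundary values.

\begin{cor}
\label{cor:local}
Let $(f,d)$ be a scene, $U\subset\R^2$ open and $K\subset U$ compact. Let the stack be recorded from an arbitrary light field $L'$ that satisfies $L'(T^d_uy,u)=f(y)$ for all $y\in U$ and $|u|\le1$, and let $v'$ be the gradient of this stack. Among all $h\in\cA$ with $h=d$ outside $K$, the maximizers of $\int_Kc(v'_h,\nabla h)\,dx$ are exactly those that belong to $\cS$.
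\end{cor}

\subsection{Perturbed Data}
A depth map of almost minimal energy is close to the truth. The natural error measure weights each pixel by the strength of its texture, which makes the gradual notion of reliability described in \cite{Moeller15} quantitative.

\begin{thm}
\label{thm:stability}
There is a constant $C$, depending only on $\mu$, $\rho$ and $Z$, with the following property. If $(f,d)$ is a scene with $f\in H^2$, if $0<\gamma\le1/2$, and if $h\in\cA$ satisfies $D(h)-D(d)\le\gamma^2\|f\|_{H^2}^2$, then
$$ \int_{\R^2}|h-d|\,|\nabla f|^2\,dx \le C\,\gamma\,\big(\log(1/\gamma)\big)^{3/2}\,\|f\|_{H^2}^2 . $$
\end{thm}

Up to the logarithm, the dependence on $\gamma$ is optimal. Indeed, for $d\equiv0$ and $h\equiv\gamma\le Z$, the left hand side equals $\gamma\|\nabla f\|^2$, while Plancherel's theorem gives
$$ D(h)-D(d)=\int\Big(1-\Big(\int\cos(\gamma\,\xi\cdot u)\,d\mu(u)\Big)^2\Big)|\xi|^2|\hat f(\xi)|^2\,d\xi\le\gamma^2\|f\|_{H^2}^2 . $$

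Now suppose that the measured image gradient is $\tilde v=v'+\eta$, where $v'$ is obtained by \eqref{eq:trace} from some light field $L'\in L^2(\mu;H^1)$ and $\eta$ is an arbitrary Borel field. We measure the two errors by
$$ \delta=\|\nabla L'-\nabla L\|_\cH, \qquad \sigma=\sup_{h\in\cA}\int_{\R^2}|\eta_h|\,(2|v'_h|+|\eta_h|)\,dx , $$
where $\eta_h(x)=\eta(x,h(x))$. The first accounts for effects such as non-Lambertian reflection or a smoothing of all images by a fixed kernel. The second accounts for sensor noise and for the interpolation between finitely many focal settings. It also covers gross errors. If $v'$ and $\tilde v$ are bounded and differ only above a set of pixels of area $\beta$, for instance near occlusion boundaries, then $\sigma=O(\beta)$.

\begin{thm}
\label{thm:noise}
Let $\sigma<\infty$, let $\tilde D$ be the data term \eqref{eq:dataTerm} computed from $\tilde v$, and let $\tilde h$ minimize $\tilde D+\alpha R$ over $\cA$. Then
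$$ D(\tilde h)-D(d)\le4\delta^2+4\sigma+2\alpha R(d). $$
If $f\in H^2$, and if $\alpha\to0$ and $(\delta^2+\sigma)/\alpha\to0$ along a sequence of such problems, then the minimizers have a locally uniformly convergent subsequence, and every limit point minimizes $R$ over $\cS$.
\end{thm}

By Theorem \ref{thm:stability}, the weighted depth error is therefore of order $\delta+\sqrt{\sigma+\alpha}$ up to a logarithm. In the limit, the data determine the depth wherever there is texture, and the TV only selects the extension into the textureless regions.


\section{Conclusions \& Outlook}
We have shown that maximizing a local contrast is an exact reconstruction method for curved surfaces with general textures, provided that the contrast takes the slope of the depth map into account. The resulting energy has no free parameter, admits an exact convex reformulation, and leads to uniqueness and stability results for the DFF problem.

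Our analysis is set in geometric optics with a rotationally symmetric aperture, and we have not tested the energy numerically. For scenes with occlusions we obtain exactness only on unoccluded patches with given boundary values, and otherwise an error bound. Whether an exact local principle exists across depth discontinuities remains open, as does the need for the logarithm in Theorem \ref{thm:stability}.


\newpage
\section*{Appendix: Proofs}
Throughout, $Ju=(-u_2,u_1)$ and $\Gamma(h)=D(h)-D(d)$. We use the unitary Fourier transform in $x$ and write $\theta=\xi/|\xi|$, so that $P$ is the Fourier multiplier $\theta\theta^T$.

\subsection*{Proof of Theorem \ref{thm:identity}}
\begin{proof}
\textit{Step 1: Preliminaries.} For $|p|\le\rho$ we have
\begin{align}
\label{eq:moments}
\int\frac{u}{1-u\cdot p}\,d\mu=\kappa(p)\,p, \qquad \int\frac{1}{1-u\cdot p}\,d\mu=1+\kappa(p)|p|^2 .
\end{align}
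For the first formula, rotate $p$ to $(|p|,0)$ and use the invariance of $\mu$ under sign changes of $u_1$ and $u_2$. The second follows by taking the inner product with $p$. In particular, $\Id\le M(p)\le(1-\rho)^{-1}\Id$.

A change of variables gives, for scalar or vector valued square integrable $q$ and $\varphi$,
\begin{align}
\label{eq:push}
\langle\Pi^h_uq,\varphi\rangle=\langle q,\varphi\circ T^h_u\rangle, \qquad \|\Pi^h_uq\|^2=\int\frac{|q|^2}{1-u\cdot\nabla h}\,dx .
\end{align}
Hence $S_h$ is bounded. Furthermore,
\begin{align}
\label{eq:slice}
\widehat{\Pi^h_uq}(\xi)=F_hq(\xi,\theta\cdot u), \qquad\text{where}\quad F_hq(\xi,s)=\sum_{k\ge0}\frac{(i|\xi|s)^k}{k!}\,\widehat{h^kq}(\xi).
\end{align}
For compactly supported $q$, this follows by expanding $\exp(-i\xi\cdot T^h_ux)=\exp(-i\xi\cdot x)\exp(i|\xi|(\theta\cdot u)h(x))$. Since $\|h^kq\|\le Z^k\|q\|$, the series is an entire function of $s$ with values in $L^2$ of any bounded set of frequencies, and it depends continuously on $q$. The general case follows by density. Formula \eqref{eq:slice} is a version of the Fourier slice theorem (cf.\ \cite{Ng05}).

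\textit{Step 2: The trace on the true surface.} Let $p=\nabla d$. The chain rule applied to $L(T^d_uy,u)=f(y)$ gives $(\Id-pu^T)\,\nabla L(T^d_uy,u)=\nabla f(y)$. Therefore
\begin{align}
\label{eq:chain}
\nabla L(T^d_u\,\cdot\,,u)=\nabla f+\frac{u\cdot\nabla f}{1-u\cdot p}\,p=\frac{\nabla f+\omega\,Ju}{1-u\cdot p}, \qquad \omega=\partial_1f\,\partial_2d-\partial_2f\,\partial_1d .
\end{align}
Integrating the middle expression with respect to $\mu$ and using \eqref{eq:moments}, we obtain
\begin{align}
\label{eq:onSurface}
v_d=M(\nabla d)\nabla f .
\end{align}

\textit{Step 3: The trace on an arbitrary surface.} By \eqref{eq:trace}, \eqref{eq:push} and $P\nabla L(\cdot,u)=\nabla L(\cdot,u)$,
\begin{align}
\label{eq:adjoint}
\langle q,v_h\rangle=\int\langle\Pi^h_uq,\nabla L(\cdot,u)\rangle\,d\mu=\langle S_hq,\nabla L\rangle_\cH .
\end{align}
Note that this holds for every light field in $L^2(\mu;H^1)$. For the light field of a scene, \eqref{eq:chain} states that $\nabla L(\cdot,u)=\Pi^d_u\nabla f+(\Pi^d_u\omega)Ju$. By Plancherel's theorem and \eqref{eq:slice}, the second summand contributes to \eqref{eq:adjoint} the absolutely convergent integral
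$$ \int_{\R^2}\int \big(\theta\cdot F_hq(\xi,\theta\cdot u)\big)\ \overline{F_d\omega(\xi,\theta\cdot u)}\ (\theta\cdot Ju)\,d\mu(u)\,d\xi . $$
For fixed $\xi$, the reflection of $u$ in the line $\R\theta$ preserves $\mu$ and $\theta\cdot u$, and reverses the sign of $\theta\cdot Ju$. So the inner integral vanishes, and
\begin{align}
\label{eq:reciprocity}
\langle q,v_h\rangle=\langle S_hq,\nabla L\rangle_\cH=\langle S_hq,S_d\nabla f\rangle_\cH \qquad\text{for all } q\in L^2 .
\end{align}
This proves $v_h=S_h^*S_d\nabla f$.

\textit{Step 4: Proof of \eqref{eq:isometry}.} Consider the bounded self-adjoint operator
$$ W=S_h^*S_h-\kappa(\nabla h)\,\nabla h\,\nabla h^T $$
on $L^2$. We have to show that $W=P$. Applying \eqref{eq:onSurface} and \eqref{eq:reciprocity} to the scene $(g,h)$ with an arbitrary $g\in H^1$ gives $S_h^*S_h\nabla g=M(\nabla h)\nabla g$, that is, $W\nabla g=\nabla g$. Hence $W$ is the identity on the range of $P$ and, being self-adjoint, maps the range of $P^\perp$ into itself.

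Next, $J$ commutes with $\Pi^h_u$, and $\|P\varphi\|^2+\|PJ\varphi\|^2=\|\varphi\|^2$ for all $\varphi\in L^2$. With \eqref{eq:push} and \eqref{eq:moments} we find
$$ \|S_hq\|_\cH^2+\|S_hJq\|_\cH^2=\int\|\Pi^h_uq\|^2\,d\mu=\int\big(1+\kappa(\nabla h)|\nabla h|^2\big)|q|^2\,dx . $$
Since $(q\cdot\nabla h)^2+(Jq\cdot\nabla h)^2=|q|^2|\nabla h|^2$, this means that
$$ \langle q,Wq\rangle+\langle Jq,WJq\rangle=\|q\|^2 . $$
If $q$ is in the range of $P^\perp$, then $Jq$ is in the range of $P$. The second term then equals $\|q\|^2$, so $\langle q,Wq\rangle=0$. By polarization, $W$ vanishes on the range of $P^\perp$. Thus $W=P$.

\textit{Step 5: Proof of \eqref{eq:gap}.} By \eqref{eq:isometry}, $\langle q,M(\nabla h)q\rangle=\|P^\perp q\|^2+\|S_hq\|_\cH^2$. Completing the square at each pixel, and then using \eqref{eq:reciprocity} with $G=S_d\nabla f$, we obtain
\begin{align}
\label{eq:square}
D(h)=\min_{q}\Big(\langle q,M(\nabla h)q\rangle-2\langle q,v_h\rangle\Big)=\min_q\Big(\|P^\perp q\|^2+\|S_hq-G\|_\cH^2\Big)-\|G\|_\cH^2 ,
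\end{align}
with minimizer $q=M(\nabla h)^{-1}v_h$. For $h=d$ the last minimum is zero, as the choice $q=\nabla f$ shows. Hence $D(d)=-\|G\|_\cH^2$, and \eqref{eq:gap} follows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
By \eqref{eq:gap}, $\Gamma\ge0$ on $\cA$. If $h\in\cS$, then $h^k\nabla f=d^k\nabla f$ for all $k$. Hence $S_h\nabla f=S_d\nabla f$ by \eqref{eq:slice}, and $\Gamma(h)=0$ by \eqref{eq:gap}.

For the converse we make two observations, which we will use again later. First, $\max(h,d)$ and $\min(h,d)$ belong to $\cA$. Since $D$ is a local functional and $\nabla h=\nabla d$ almost everywhere on $\{h=d\}$,
\begin{align}
\label{eq:lattice}
\Gamma(\max(h,d))+\Gamma(\min(h,d))=\Gamma(h).
\end{align}
Secondly, let $q$ be the minimizer in \eqref{eq:gap}. By \eqref{eq:slice}, the Fourier transform of $(S_hq-S_d\nabla f)(\cdot,u)$ is $\theta\,r(\xi,\theta\cdot u)$, where
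\begin{align}
\label{eq:residual}
r(\xi,s)=\sum_{k\ge0}s^kr_k(\xi), \qquad r_k(\xi)=\frac{(i|\xi|)^k}{k!}\ \theta\cdot\big(\widehat{h^kq}-\widehat{d^k\nabla f}\big)(\xi).
\end{align}
Choose $s_0\in(0,1)$ such that $c_0:=\mu(\{|u|>s_0\})/\pi>0$. If $u$ is uniformly distributed on a circle of radius $t\in(s_0,1]$, then $\theta\cdot u$ has the density $1/(\pi\sqrt{t^2-s^2})\ge1/\pi$ on $[-s_0,s_0]$. Since $\mu$ is a mixture of uniform measures on circles, \eqref{eq:gap} implies
\begin{align}
\label{eq:lower}
\|P^\perp q\|^2+c_0\int_{-s_0}^{s_0}\int_{\R^2}|r(\xi,s)|^2\,d\xi\,ds\le\Gamma(h).
\end{align}

Now let $\Gamma(h)=0$. Then $P^\perp q=0$, and on every bounded set of frequencies the entire function $s\mapsto r(\cdot,s)$ vanishes on an interval. Hence all $r_k$ vanish. From $r_0=0$ we get $q=Pq=\nabla f$. Then $r_1=0$ states that $P((h-d)\nabla f)=0$, and the inner product with $\nabla f$ yields
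$$ \int(h-d)|\nabla f|^2\,dx=0 . $$
By \eqref{eq:lattice} and $\Gamma\ge0$, the same argument applies to $\max(h,d)$ and to $\min(h,d)$. Subtracting the two resulting equations gives $\int|h-d||\nabla f|^2\,dx=0$, so $h\in\cS$.

Finally, if $h\in\cS$, then $\nabla f=0$ almost everywhere on the open set $\{h\ne d\}$. If $f$ is not constant on any nonempty open set, this set is empty.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:necessity}}
\begin{proof}
For a locally planar scene of slope $p$ let $\tau=u/(1-u\cdot p)$. Solving $T^d_uy=x-zu$ shows that, near the point $(0,Z/2)$, the stack is smooth and given by
\begin{align}
\label{eq:planar}
I(x,z)=\int f\big(x+(d(x)-z)\tau\big)\,d\mu(u).
\end{align}
Let $X=\nabla^2f(0)$ and let $e_1,e_2$ be the unit vectors. By \eqref{eq:planar} and \eqref{eq:onSurface}, at this point we have
\begin{align}
\label{eq:jets}
v=M(p)\nabla f(0), \qquad \partial_kv_d=M(p)Xe_k, \qquad \partial_zv=B_p(X):=-\int(\Id+p\tau^T)X\tau\,d\mu .
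\end{align}

(a) Let $p=(t,0)$ with $0<t<\rho$. The first variation of the TV vanishes at a plane of nonzero slope. It therefore suffices to find a texture for which the $z$-derivative of the contrast at $(0,Z/2)$ is nonzero. Take $f(x)=x_1+|x|^2+x_1^3$ near the origin. At $(0,Z/2)$ we have $\partial_{kk}I=2\int|e_k+p_k\tau|^2d\mu>0$, so the modified Laplacian equals $\Delta I$ near this point. Pairing $u$ with $-u$ shows that
$$ \partial_z\Delta I=-6\int\tau_1(1+t\tau_1)^2\,d\mu=-6\int\frac{u_1}{(1-tu_1)^3}\,d\mu<0 . $$
For the squared gradient, \eqref{eq:jets} with $X=2\,\Id$ gives $\partial_zv=-2(\kappa(p)+\int|\tau|^2d\mu)\,p$, while $v=M(p)e_1$ is a positive multiple of $p$. Hence $\partial_z|v|^2<0$.

(b) Let $N_k=\partial N/\partial p_k$. Since $\nabla d$ is constant near the origin, the Euler--Lagrange equation at the origin reads $v\cdot N(p)\partial_zv=\sum_kv\cdot N_k(p)\,\partial_kv_d$. As $\nabla f(0)$ and $X$ can be prescribed independently, \eqref{eq:jets} yields
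\begin{align}
\label{eq:EL}
N_1(p)M(p)Xe_1+N_2(p)M(p)Xe_2=N(p)B_p(X)\qquad\text{for all symmetric } X .
\end{align}
The left hand side, as a function of $X$, determines the symmetric matrices $N_1$ and $N_2$. To see this, suppose that it vanishes for all $X$, and put $m_k=M(p)e_k$. Then $N_1m_1=0$, $N_2m_2=0$, and $y:=N_1m_2=-N_2m_1$. By symmetry, $y\cdot m_1=m_2\cdot N_1m_1=0$ and $y\cdot m_2=-m_1\cdot N_2m_2=0$. Thus $y=0$, and $N_1=N_2=0$.

Consequently, \eqref{eq:EL} expresses $N_1(p)$ and $N_2(p)$ as linear functions of $N(p)$, with coefficients that are continuous in $p$. Along each ray from the origin, $N$ solves a linear ordinary differential equation and is determined by $N(0)$. By Theorem \ref{thm:main}, $M^{-1}$ satisfies the hypotheses as well. Hence $N=M^{-1}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:convex}}
\begin{proof}
\textit{Convexity in the slope.} By the Cauchy--Schwarz inequality, $1/\kappa(p)$ is the minimum of $\int(1-|p|^2u_1^2)\varphi^2d\mu$ over all $\varphi\in L^2(\mu)$ with $\int u_1\varphi\,d\mu=1$. Therefore, over the same set of $\varphi$,
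$$ \psi(p)=\min_\varphi\ \left(\int\varphi^2\,d\mu-|p|^2\Big(\int u_1^2\varphi^2\,d\mu-1\Big)\right). $$
The constraint implies $\int u_1^2\varphi^2d\mu\ge1$. So $\psi$ is a minimum of concave functions, and hence concave. The function $(s,t)\mapsto s^2/t$ is convex for $t>0$ and nonincreasing in $t$. It follows that $(v\cdot p)^2/\psi(p)$, and thus $\ell$, is convex in $p$. The rest of the proof adapts the argument of \cite{Pock10} to our setting.

\textit{Level sets.} The differential constraint in the definition of $\cC$ is equivalent to the condition that $w(x+y,z+s)\le w(x,z)$ almost everywhere whenever $\rho|y|\le s$. This condition passes to $w_t=1_{\{w>t\}}$. Taking $y=0$ shows that $\{w>t\}$ is, up to a null set, the subgraph of $h_t(x)=\int_0^Zw_t(x,z)\,dz$. Taking $s=\rho|y|$ gives $h_t(x+y)\le h_t(x)+\rho|y|$ for almost every $x$, so $h_t$ has a representative in $\cA$.

Conversely, for $h\in\cA$ the function $w=1_{\{z<h(x)\}}$ lies in $\cC$. In this case $\nu_w$ is the image of Lebesgue measure under $x\mapsto(x,h(x))$, and $p_w=\nabla h$. Thus $\cE(w)=E(h)$.

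\textit{Proof of \eqref{eq:coarea}.} Every $w\in\cC$ has locally bounded variation, with full derivative $\mathrm{D}w=(p_w,-1)\nu_w$. The coarea formula \cite[Theorem 3.40]{AFP} states that $\mathrm{D}w=\int_0^1\mathrm{D}w_t\,dt$ and $|\mathrm{D}w|=\int_0^1|\mathrm{D}w_t|\,dt$ on bounded Borel sets. Write $\mathrm{D}w=n|\mathrm{D}w|$ with $n=(p_w,-1)/\sqrt{1+|p_w|^2}$. For every ball $B$,
$$ \int_0^1\int_Bn\cdot d\mathrm{D}w_t\,dt=|\mathrm{D}w|(B)=\int_0^1|\mathrm{D}w_t|(B)\,dt . $$
Hence $\mathrm{D}w_t=n|\mathrm{D}w_t|$ for almost every $t$, which means that $p_w(x,h_t(x))=\nabla h_t(x)$ for almost every $x$. Integrating $\ell(x,z,p_w)$ against $\nu_w=\int_0^1\nu_{w_t}dt$ gives \eqref{eq:coarea}. The integrals converge absolutely because $|\ell|\le|v|^2+\alpha\rho1_\Omega$. It follows that $\inf_\cC\cE=\inf_\cA E$, and \eqref{eq:coarea} yields the statement on minimizers.

\textit{Convexity of $\cE$.} Let $w=\lambda w'+(1-\lambda)w''$ with $w',w''\in\cC$ and $0<\lambda<1$, and let $\chi\in[0,1]$ be the density of $\lambda\nu_{w'}$ with respect to $\nu_w$. Then $(1-\lambda)\nu_{w''}=(1-\chi)\nu_w$ and $p_w=\chi p_{w'}+(1-\chi)p_{w''}$. The convexity of $\ell$ in $p$ now gives $\cE(w)\le\lambda\cE(w')+(1-\lambda)\cE(w'')$.
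\end{proof}

\subsection*{Proofs of Corollaries \ref{cor:unique} and \ref{cor:local}}
\begin{proof}[Proof of Corollary \ref{cor:unique}]
On every bounded set of frequencies, $\hat I(\xi,z)=\int\exp(-iz\,\xi\cdot u)\hat L(\xi,u)\,d\mu$ is an $L^2$-valued entire function of $z$. Two stacks that agree on a bounded infinite set of focal settings therefore agree for all $z$.

If $h\in\cS$, then $S_h\nabla f=S_d\nabla f$. Applying \eqref{eq:reciprocity} to constant depth maps shows that $(f,d)$ and $(f,h)$ have the same image gradients for $z\in[0,Z]$. Since the images are in $H^1$, the two stacks agree.

Conversely, let $(f,d)$ and $(g,h)$ have the same stack. They then have the same data term, which $h$ minimizes by Theorem \ref{thm:main} applied to $(g,h)$. The same theorem applied to $(f,d)$ gives $h\in\cS$. By the previous paragraph, $(f,h)$ and $(g,h)$ have the same stack. Now \eqref{eq:onSurface} gives $M(\nabla h)\nabla f=M(\nabla h)\nabla g$, so $f=g$.
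\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
The bijections $T^h_u$ and $T^d_u$ agree outside $K$, so $T^h_u(K)=T^d_u(K)$. Since $(T^d_u)^{-1}$ has Lipschitz constant at most $(1-\rho)^{-1}$, the set $T^d_u(U)$ contains a neighborhood of $T^d_u(K)$ whose width is independent of $u$. The recorded stack therefore coincides with the stack of $(f,d)$ in a neighborhood of $\{(x,h(x)):x\in K\}$. Outside $K$, the integrands of $D(h)$ and $D(d)$ agree almost everywhere. Thus
$$ \int_Kc(v'_d,\nabla d)\,dx-\int_Kc(v'_h,\nabla h)\,dx=\Gamma(h), $$
and the claim follows from Theorem \ref{thm:main}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:stability}}
\begin{proof}
We make the proof of Theorem \ref{thm:main} quantitative by truncating the power series \eqref{eq:residual}, a standard device in stable analytic continuation. By homogeneity we may assume $\|f\|_{H^2}=1$. Let $\Lambda=\log_2(1/\gamma)\ge1$, and let $C$ denote constants that depend only on $\mu$, $\rho$ and $Z$. It suffices to prove that
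\begin{align}
\label{eq:signed}
\Gamma(h)\le\gamma^2\quad\Longrightarrow\quad\Big|\int(h-d)|\nabla f|^2\,dx\Big|\le C\gamma\Lambda^{3/2},
\end{align}
because by \eqref{eq:lattice} this can be applied to $\max(h,d)$ and $\min(h,d)$.

\textit{Step 1: A polynomial inequality.} If $\phi$ is a polynomial of degree less than $n$ with coefficients in a Hilbert space, then
\begin{align}
\label{eq:legendre}
\|\phi(0)\|^2\le\frac{n}{s_0}\int_{-s_0}^{s_0}\|\phi\|^2\,ds, \qquad \|\phi'(0)\|^2\le\frac{n^3}{s_0^3}\int_{-s_0}^{s_0}\|\phi\|^2\,ds .
\end{align}
To see this, rescale to $[-1,1]$ and expand $\phi$ in the orthonormal system $\sqrt{k+1/2}\,Q_k$, where the $Q_k$ are the Legendre polynomials. These satisfy $Q_k(0)^2\le1/(k+1)$ and $Q_k'(0)=kQ_{k-1}(0)$. Hence $\sum_{k<n}(k+\frac12)Q_k(0)^2\le n$ and $\sum_{k<n}(k+\frac12)Q_k'(0)^2\le n^3$, and \eqref{eq:legendre} follows from the Cauchy--Schwarz inequality.

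\textit{Step 2: Bounds for $r_0$ and $r_1$.} The minimizer $q=M(\nabla h)^{-1}v_h$ satisfies
$$ \|q\|^2\le\langle q,M(\nabla h)q\rangle=-D(h)\le-D(d)=\langle\nabla f,M(\nabla d)\nabla f\rangle\le(1-\rho)^{-1}. $$
Let $\|\cdot\|_j$ be the $L^2$ norm on $\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$, and on $\{|\xi|\le1\}$ for $j=0$. Put $\varepsilon_j^2=\int_{-s_0}^{s_0}\|r(\cdot,s)\|_j^2\,ds$. By \eqref{eq:residual} and \eqref{eq:lower},
$$ \|r_k\|_j\le C\,\frac{(2^jZ)^k}{k!}, \qquad \sum_{j\ge0}\varepsilon_j^2\le C\gamma^2 . $$
Let $n_j=\lceil6\cdot2^jZ+j+\Lambda\rceil$, so that $2\le n_j\le C2^j\Lambda$. Since $k!\ge(k/3)^k$, we have $\|r_k\|_j\le C2^{-k}$ for $k\ge n_j$, and therefore $\sum_{k\ge n_j}\|r_k\|_j\le C2^{-j}\gamma$. Applying \eqref{eq:legendre} to $\phi(s)=\sum_{k<n_j}s^kr_k$ gives
$$ \|r_0\|_j\le C(2^j\Lambda)^{1/2}(\varepsilon_j+2^{-j}\gamma), \qquad \|r_1\|_j\le C(2^j\Lambda)^{3/2}(\varepsilon_j+2^{-j}\gamma). $$
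Dividing by $2^{j/2}$ and $2^{3j/2}$, respectively, and summing the squares over $j$, we obtain
\begin{align}
\label{eq:r01}
\int\frac{|r_0|^2}{1+|\xi|}\,d\xi\le C\gamma^2\Lambda, \qquad \int\frac{|r_1|^2}{(1+|\xi|)^3}\,d\xi\le C\gamma^2\Lambda^3 .
\end{align}

\textit{Step 3: Conclusion.} We write
$$ \int(h-d)|\nabla f|^2\,dx=\langle hq-d\nabla f,\nabla f\rangle-\langle Pq-\nabla f,h\nabla f\rangle-\langle P^\perp q,h\nabla f\rangle . $$
Since $\widehat{\nabla f}=i|\xi|\theta\hat f$, the modulus of the first term is at most $\int|r_1||\hat f|\,d\xi$, which is at most $C\gamma\Lambda^{3/2}$ by \eqref{eq:r01}. The Fourier transform of $Pq-\nabla f$ is $\theta r_0$, and $\|h\nabla f\|_{H^1}\le C$ because $h$ is bounded and Lipschitz. By \eqref{eq:r01}, the modulus of the second term is thus at most $C\gamma\Lambda^{1/2}$. That of the third is at most $Z\gamma$ by \eqref{eq:lower}. This proves \eqref{eq:signed}.
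\end{proof}

\subsection*{Proof of Theorem \ref{thm:noise}}
\begin{proof}
Let $D'$ be the data term computed from $v'$. Since $0\le M^{-1}\le\Id$, we have $|\tilde D-D'|\le\sigma$ on $\cA$. Put $G'=S_d\nabla f+\nabla L'-\nabla L$. By \eqref{eq:adjoint} for $L'$ and by \eqref{eq:reciprocity}, $\langle q,v'_h\rangle=\langle S_hq,G'\rangle_\cH$. As in \eqref{eq:square}, it follows that
$$ D'(h)=\Phi(h)-\|G'\|_\cH^2, \qquad\text{where}\quad\Phi(h)=\min_q\ \|P^\perp q\|^2+\|S_hq-G'\|_\cH^2\ge0 . $$
Every $d^*\in\cS$ satisfies $S_{d^*}\nabla f=S_d\nabla f$, and hence $\Phi(d^*)\le\delta^2$. Comparing the energies of $\tilde h$ and $d^*$ yields
\begin{align}
\label{eq:compare}
\Phi(\tilde h)+\alpha R(\tilde h)\le\delta^2+2\sigma+\alpha R(d^*).
\end{align}
Since $\|G'-S_d\nabla f\|_\cH=\delta$, formula \eqref{eq:gap} gives $\Gamma(\tilde h)\le2\Phi(\tilde h)+2\delta^2$. Together with \eqref{eq:compare} for $d^*=d$, this is the first claim.

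The second claim follows by the usual argument for Tikhonov regularization. By the Arzel\`a--Ascoli theorem, $\cA$ is compact under locally uniform convergence. Along the given sequence we have $\Gamma(\tilde h)\to0$, so every limit point belongs to $\cS$ by Theorem \ref{thm:stability} and dominated convergence. Finally, \eqref{eq:compare} gives $R(\tilde h)\le R(d^*)+(\delta^2+2\sigma)/\alpha$ for every $d^*\in\cS$. By the lower semicontinuity of the TV, every limit point minimizes $R$ over $\cS$.
\end{proof}

\end{document}
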